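\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal Gradient and Evaluation Budgets for Selecting the Best Optimized System with Fixed Confidence and Fixed Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic bi-level problem of Wang, Kim and Zhou, in which one of $K$ systems must be selected to tolerance $\epsilon$ with confidence $1-\alpha$, and each system contains a strongly convex optimization problem. Existing procedures optimize with stochastic gradients and keep function evaluations for comparing systems. When the two levels share an objective, the best gradient count obtainable in this way has order $K\epsilon^{-1}\log(1/\alpha)$. We show that this product can be avoided. Under the same assumptions, a procedure that also uses evaluations to optimize is valid with
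$O\big(K\epsilon^{-1}+K\log(1/\alpha)\sqrt{\epsilon^{-1}\log(2/\epsilon)}\big)$
gradients and polynomially many evaluations, in any dimension. No procedure with dimension-free budgets uses fewer gradients. For smooth problems with interior solutions we determine all achievable pairs of budgets, up to constant factors. We also give gap-dependent bounds, and matching upper and lower bounds for different objectives.
\end{abstract}

\section{INTRODUCTION}

Suppose that $K$ systems are to be compared, and that each is judged only after its own decision variable has been tuned. With $\calK=\{1,\dots,K\}$, the task is
\begin{align}
\min_{k\in\calK}\quad & v_k:=h(k,x_k^*)=\E_\zeta[H(k,x_k^*,\zeta)],\label{eq:upper}\\
\text{s.t.}\quad & x_k^*=\arg\min_{x\in\calX_k}f(k,x),\qquad f(k,x)=\E_\xi[F(k,x,\xi)].\label{eq:lower}
\end{align}
Choosing among trained models and choosing among drugs at their best doses are two examples. Wang, Kim and Zhou \cite{WKZ} posed the \textbf{fixed confidence} and \textbf{fixed tolerance} (FCFT) version: with probability at least $1-\alpha$, return a system whose value is within $\epsilon$ of the best. Their main result, \cite[Theorem 4]{WKZ}, is the validity of a procedure that alternates \textbf{Optimization} and \textbf{Pruning} over $T$ stages. It uses $O(K\epsilon^{-4}\log^2(KT/\alpha))$ stochastic gradients, or $O(K\epsilon^{-2}\log^2(KT/\alpha))$ when $h=f$.

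Write $\ell=\log(1/\alpha)$. Known tools from stochastic optimization and best-arm identification reduce these counts to $O(K\ell/\epsilon^2)$ and $O(K\ell/\epsilon)$, and we take the reduced counts as the state of the art. They are the best possible for optimizing every system from gradients alone. A selection procedure, however, also has function evaluations. We show that these can take over most of the cost of high confidence. Table \ref{tab} compares the counts, and our contributions are as follows.

\begin{enumerate}
\item Under the assumptions of \cite{WKZ} with $h=f$, which allow constraints and nonsmooth objectives, we prove validity with $O(K(a+\ell\sqrt{a\log 2a}))$ gradients in place of $O(K\ell a)$. Here $a=\sigma_G^2/\epsilon$ and $\sigma_G$ is the gradient noise level. The number of evaluations is polynomial and independent of the dimension.
\item For smooth problems with interior solutions, we show that $m$ times the minimal number of evaluations reduces the gradient count to $O(K(a+\ell a/m+\ell\sqrt{a\log 2a}))$.
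\item We prove lower bounds that match both results, for all valid procedures. If an evaluation costs $w$ gradient calls and has noise level $\sigma_H$, the optimal total cost for the problems in item 2 is
\[
\Theta\Big(K\big[a+\ell\big(\sqrt{a\log 2a}+\sqrt{wab}+wb\big)\big]\Big),\qquad b=\sigma_H^2/\epsilon^2,
\]
whereas the known tools give $K\ell(a+wb)$.
\item For different objectives, we show that order $K\ell\sigma_G^2/\epsilon^2$ gradients are necessary if $f$ cannot be evaluated. If it can, we obtain the analogous savings with $a=\sigma_G^2/\epsilon^2$, again with matching lower bounds.
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Procedure & Gradients per system & Evaluations per system\\
\midrule
\cite[Theorem 4]{WKZ} & $\epsilon^{-2}\log^2(KT/\alpha)$ & not stated\\
\cite{WKZ}, asymptotic guarantee only & $\epsilon^{-1}\log(KT/\alpha)$ & not stated\\
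Known tools (Theorem \ref{thm:main}.1) & $\ell\epsilon^{-1}$ & $\ell\epsilon^{-2}$\\
Theorem \ref{thm:main}.2 & $\epsilon^{-1}+\ell\sqrt{\epsilon^{-1}\log(2/\epsilon)}$ & polynomial in $\ell,\epsilon^{-1}$\\
Theorem \ref{thm:main}.3 (smooth, interior) & $(1+\ell/m)\epsilon^{-1}+\ell\sqrt{\epsilon^{-1}\log(2/\epsilon)}$ & $m\ell\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case orders for $h=f$ and fixed noise levels.}\label{tab}
\end{table}

\subsection*{Literature Review}
\subsubsection*{Ranking and selection (R\&S)}
The closest work is \cite{WKZ}. Fixed-budget versions with a single objective are studied in \cite{SZ,Dorn}. Without a lower level, order $K\ell/\epsilon^2$ samples are sufficient \cite{EMM} and necessary \cite{MT}; see \cite{ZH} for R\&S procedures with cost linear in $K$. Our \textbf{Pruning} step is assembled from median elimination \cite{EMM}, exponential-gap elimination \cite{KKS} and Stein's two-stage sampling \cite{Stein}. We claim no new idea in it.

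\subsubsection*{Stochastic optimization with high confidence}
Restarting on shrinking balls is a standard way to exploit strong convexity \cite{GL,HK}. The rate $\ell/n$ after $n$ gradients is proved in \cite{HLR}. The recent stopping rules of \cite{ALBJ} adapt to the observed trajectory and have the same worst-case rate, up to an iterated logarithm. Boosting by repeated runs \cite{DDXZ} also multiplies the gradient count by $\ell$. Bounds that separate the trace of the noise covariance from its largest eigenvalue, as in \cite{LM}, do not remove this factor, since the noise may have rank one.

Finite differences within a subspace suggested by approximate gradients appear in \cite{Guided,ASEBO}. We are not aware of earlier work that uses them to improve the dependence on the confidence level. Our proofs borrow the regularized Gram matrices of linear bandits \cite{APS}, the Gaussian perturbation argument of \cite{CG}, the spherical estimator of \cite{FKM} and the change-of-measure method of \cite{KCG}.

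\section{Problem Statement}

Let $K\ge2$, $0<\epsilon\le1$ and $0<\alpha\le1/10$, and fix a minimizer $k^*$ of \eqref{eq:upper}. A procedure is \emph{valid} if it stops almost surely and its output $\bar k$ satisfies $v_{\bar k}\le v_{k^*}+\epsilon$ with probability at least $1-\alpha$. Each oracle call uses fresh randomness. Norms are Euclidean, and $\nabla f$ may be a subgradient selection. The following conditions are those of \cite{WKZ}, with constants chosen to serve all systems. Their convexity condition on sample paths is not needed.

\begin{assumption}\label{as:base}
For each $k\in\calK$:
\begin{enumerate}
\item $\calX_k\subset\mathbb R^{d_k}$ is compact and convex with diameter at most $D$, and for $x,y\in\calX_k$,
\[
\tfrac\mu2\|y-x\|^2\le f(k,y)-f(k,x)-\ip{\nabla f(k,x)}{y-x}\le\tfrac\nu2\|y-x\|^2+M\|y-x\|.
\]
\item $h(k,\cdot)$ is $L$-Lipschitz.
\item A gradient call at $x$ returns $G$ with $\E G=\nabla f(k,x)$ and $\E\exp(\|G-\E G\|^2/\sigma_G^2)\le e$.
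\item An evaluation at $x$ returns a normal variable with mean $h(k,x)$. Its variance is unknown and may depend on $(k,x)$.
\end{enumerate}
\end{assumption}

The next two assumptions are used only where stated. \emph{The first holds automatically when $h=f$.}

\begin{assumption}\label{as:val}
Each $f(k,\cdot)$ is $L$-Lipschitz and can be evaluated as in Assumption \ref{as:base}.4.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $\nabla f(k,\cdot)$ is $\nu$-Lipschitz, and $\calX_k$ contains the ball of radius $r_0>0$ around $x_k^*$.
\end{assumption}

Let $\sigma_H^2$ bound the variances of all evaluations. It enters the cost bounds, but validity never depends on knowing it. As $\sigma_G$ and $\sigma_H$ are upper bounds, we take both to be at least $1$. By passing to the affine hull and projecting the gradients, we may assume that $\calX_k$ has interior points. The letters $C,c$ and the symbol $\lesssim$ stand for positive constants that depend only on the known parameters $\mu,\nu,M,L,D,r_0$. They do not depend on $K,d_k,\epsilon,\alpha,\sigma_G,\sigma_H,m$ or $w$.

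Let $N_G$ and $N_H$ count all gradient calls and all evaluations. For a tolerance $\eta\le1$, put $r(\eta)=\sqrt\eta$ if $h=f$ and $r(\eta)=\eta$ otherwise, and define
\[
a(\eta)=\frac{\sigma_G^2}{r(\eta)^2},\qquad b(\eta)=\frac{\sigma_H^2}{\eta^2},\qquad \beta(\eta)=\frac{\sigma_H^2}{r(\eta)^4}.
\]
These are the costs, at constant confidence, of optimizing one system, estimating one value of $h$, and estimating one value of $f$. Thus $\beta=b$ when $h=f$. We set $\beta=\infty$ if $f$ cannot be evaluated. Finally, let
\[
\Delta_k=\min\Big\{1,\max\big\{\epsilon,\ |v_k-\min_{i\ne k}v_i|\big\}\Big\},\qquad \ell_k=\log\frac{\Delta_k}{\alpha\epsilon},
\]
and write $a_k,b_k,\beta_k$ for the values of $a,b,\beta$ at $\Delta_k$.

\section{Multi-stage Framework}

\subsection{The Cost of Keeping Optimization and Evaluation Apart}
Consider $f_\pm(x)=\frac12(x\mp2\sqrt\epsilon)^2$ with gradient noise $\mathcal N(0,\sigma_G^2/4)$. The two functions have no common $\epsilon$-minimizer, and one gradient call carries Kullback--Leibler divergence $32/a$, where $a=\sigma_G^2/\epsilon$. An \textbf{Optimization} step that sees only gradients therefore needs order $a\log(1/\alpha)$ calls.

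This example is hard because all the noise lies along one direction. But the samples reveal that direction, and evaluations can measure the slope along it. If the noise is instead spread evenly over $m$ directions, each direction has $m$ times less variance, and large deviations become much rarer. Our procedures exploit this dichotomy.

\subsection{Pruning-Optimization Framework}
The two levels communicate through a routine $\textsc{Estimate}(k,\eta,\ell)$, defined for all $\eta\le1$ and $\ell\ge1$. It optimizes and evaluates system $k$ with fresh samples, and returns $\widehat v_k$ with
\begin{equation}\label{eq:est}
\Prob(|\widehat v_k-v_k|>\eta)\le e^{-\ell}.
\end{equation}
The requirement is two-sided because $h(k,x)$ can be smaller than $v_k$ when the objectives differ. Algorithm \ref{alg:main} uses
\[
T=\lfloor\log_2(1/\epsilon)\rfloor+1,\qquad \epsilon_t=2^{T-t}\epsilon,\qquad \alpha_t=16^{-(T-t+1)}\alpha .
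\]

\begin{algorithm}[h]
\caption{Multi-stage selection}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\calR_1\leftarrow\calK$.
\FOR{$t=1,\dots,T$}
\STATE $S\leftarrow\calR_t$, $i\leftarrow1$.
\WHILE{$|S|>1$}
\STATE Run $\textsc{Estimate}\big(k,\frac{\epsilon_t}{8i(i+1)},\log\frac1{\alpha_t}+i+1\big)$ for each $k\in S$.
\STATE Keep in $S$ the $\lceil|S|/2\rceil$ systems with the smallest estimates, and set $i\leftarrow i+1$.
\ENDWHILE
\STATE Let the \emph{leader} $\bar k$ be the element of $S$.
\STATE $\widehat v_k\leftarrow\textsc{Estimate}(k,\epsilon_t/8,\log\frac1{\alpha_t})$ for each $k\in\calR_t$.\label{line:est}
\STATE $\calR_{t+1}\leftarrow\{k\in\calR_t:\widehat v_k\le\widehat v_{\bar k}+\epsilon_t/4\}$.
\STATE If $t=T$ or $|\calR_{t+1}|=1$, stop and output $\bar k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Pruning Step}

We handle the unknown variances by Stein's method \cite{Stein}. The routine $\textsc{Evaluate}(x,\eta,\ell)$ sets $n_0=\lceil3\ell\rceil$, takes $n_0+1$ evaluations at $x$, and computes their sample variance $S^2$. It continues to a total of $\max\{n_0+1,\lceil n_0S^2/\eta^2\rceil\}$ evaluations and returns their mean.

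\begin{lemma}\label{lem:stein}
For $\eta>0$ and $\ell\ge1$, the output of \textsc{Evaluate} is unbiased, has mean squared error at most $\eta^2$, and errs by more than $\eta$ with probability at most $e^{-\ell}$. The expected number of evaluations is $\lesssim\ell(1+\sigma_H^2/\eta^2)$.
\end{lemma}

Call a positive function $\Phi(\eta,\ell)$ \emph{regular} if it is nonincreasing in $\eta$, nondecreasing in $\ell$, and
\[
\sqrt2\,\Phi(\eta,\ell)\le\Phi(\eta/2,\ell)\le16\,\Phi(\eta,\ell),\qquad \Phi(\eta,s\ell)\le s\,\Phi(\eta,\ell)\quad(s\ge1).
\]
In the next lemma, cost means any fixed nonnegative combination of the two counts.

\begin{lemma}\label{lem:prune}
If \eqref{eq:est} holds, Algorithm \ref{alg:main} is valid. If, in addition, \textsc{Estimate} has expected cost at most a regular $\Phi(\eta,\ell)$, the expected cost of Algorithm \ref{alg:main} is
\[
\lesssim\sum_{k\in\calK}\Phi(\Delta_k,\ell_k)\lesssim K\,\Phi(\epsilon,\log(1/\alpha)).
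\]
\end{lemma}

\section{Optimization Step}

In this section we fix a system, omit $k$, and write $f^*=f(x^*)$. Optimization proceeds in epochs. An \emph{epoch} receives a point $x_0$, a radius $R\le D$ and a level $\ell\ge1$. It is \emph{correct} if, whenever $\|x_0-x^*\|\le R$, its output $x^+$ satisfies
\begin{equation}\label{eq:epoch}
\Prob\big(f(x^+)-f^*\le\mu R^2/8\big)\ge1-3e^{-\ell}.
\end{equation}
On this event $\|x^+-x^*\|\le R/2$ by strong convexity. Throughout, $A=(2D\sigma_G/R)^2\ge4$.

\subsection{Optimization with Gradients Alone}
The benchmark is projected stochastic gradient descent on the ball of radius $R$ around $x_0$. The following bound is standard.

\begin{lemma}\label{lem:plain}
Under Assumption \ref{as:base}, there is a correct epoch with $\lesssim\ell A$ gradient calls and no evaluations.
\end{lemma}

\subsection{Using Gradients Only to Propose Directions}
Let $x_0$ be an interior point of $\calX$, and put $\calU=\{u:\|u\|\le1,\ x_0+Ru\in\calX\}$. Algorithm \ref{alg:anchor} keeps a growing list of \emph{anchors} $z_j\in\calU$, together with the matrix
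\[
B=\Big(I+\sum_jz_jz_j^\top\Big)^{-1}.
\]
The slopes of $f$ along the anchors determine $(I-B)\nabla f$, and the algorithm descends along an estimate of this vector. A stochastic gradient serves only to add anchors. If the neglected part $B\nabla f$ often matters for reaching $x^*$, then the sampled gradients often make $B$ decrease in the direction of $x^*$. The total decrease is bounded, since $0\preceq B\preceq I$.

\begin{algorithm}[h]
\caption{Anchor epoch with $n$ gradient calls}\label{alg:anchor}
\begin{algorithmic}[1]
\STATE Set $q=3n^2$, $J=\lceil q\sqrt n\rceil$, $\theta=n^{-1/2}$, $\delta=R\theta/(q(J+1))$ and $u_1=0$. Start with no anchors.
\FOR{$i=1,\dots,n$}
\STATE Append $n$ copies of $u_i$ to the anchors, and let $B_i$ be the resulting matrix $B$.
\STATE Draw independent uniform $\omega_j\in\{1,\dots,J\}$, and set $y_i=x_0+R(1-\theta)u_i+\delta\sum_j\omega_jz_j$.\label{line:draw}
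\STATE Apply $\textsc{Evaluate}(\cdot,\delta/J,1)$ to $f$ at $y_i$ and at each $y_i+\delta z_j$. Set $s_j=(\widehat f(y_i+\delta z_j)-\widehat f(y_i))/\delta$.
\STATE Let $g_i$ be the projection of $B_i\sum_js_jz_j$ onto $\{g:\|g\|\le L\}$.
\STATE Let $u_{i+1}$ be the projection of $u_i-g_i/(L\sqrt n)$ onto $\calU$.
\STATE Draw one stochastic gradient $G_i$ at $y_i$.
\STATE While $\max_{z\in\calU}|\ip{G_i}{Bz}|>\|G_i\|/\sqrt n$, append a maximizer to the anchors and update $B$.\label{line:add}
\ENDFOR
\STATE \textbf{Output:} $x^+=n^{-1}\sum_iy_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:anchor}
Suppose Assumptions \ref{as:base} and \ref{as:val} hold. For a large enough constant $C_1$ and
\[
n=\big\lceil C_1\big(A+\ell\sqrt{A\log A}\big)\big\rceil,
\]
Algorithm \ref{alg:anchor} is a correct epoch. All its queries lie in $\calX$, its output is an interior point, and its expected number of evaluations is $\lesssim\sigma_H^2n^{19}$.
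\end{theorem}

We have not tried to reduce the exponent $19$, which is far too large for practice. The theorem serves to identify the gradient complexity in full generality. The next method is economical with both oracles.

\subsection{An Optimal Trade-off for Smooth Problems}
The error of an averaged gradient is small outside the leading principal components of the same sample.

\begin{lemma}\label{lem:pca}
Let $G_1,\dots,G_n$ be gradient calls at $x$, with average $\bar G$. Let $V$ be spanned by $m$ leading eigenvectors of their sample covariance, with $V=\mathbb R^d$ if $d\le m$. If $1\le m\le\ell$, $A'\ge4$ and
\[
n\ge216\,\ell\max\big\{A'/m,\ \sqrt{A'\log A'}\big\},
\]
then, with probability at least $1-2e^{-\ell}$, the projection of $\bar G-\nabla f(x)$ onto $V^\perp$ has norm at most $\sigma_G/\sqrt{A'}$.
\end{lemma}

The \emph{subspace epoch} takes a constant number of projected gradient steps. Each step uses $\bar G$ on $V^\perp$ and finite differences on $V$. Its parameters are given in Appendix \ref{app:sub}.

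\begin{theorem}\label{thm:sub}
Suppose Assumptions \ref{as:base}--\ref{as:smooth} hold, and let $\calX^\circ$ be the set of centers of balls of radius $r_0$ contained in $\calX$. For every integer $m\ge1$, there is a correct epoch, with input and output in $\calX^\circ$, that uses $\lesssim A+\ell(A/m+\sqrt{A\log A})$ gradient calls and $\lesssim m\ell\sigma_H^2/R^4$ evaluations in expectation.
\end{theorem}

\section{Statistical Validity and Sample Complexity}

We now define $\textsc{Estimate}(k,\eta,\ell)$. Let $R_j=2^{-j}D$. Let $j_0\ge0$ be the first index with $\mu R_j^2/8\le\eta/2$ if $h=f$, or with $LR_j\le\eta$ otherwise. From any admissible starting point, run epochs $j=0,\dots,j_0$ of one of the three kinds. Epoch $j$ has radius $R_j$ and level $(j_0-j+1)(\ell+3)$, and starts from the previous output. Then apply $\textsc{Evaluate}(\cdot,\eta/2,\ell+1)$ to $h$ at the final point.

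For a price $w>0$ per evaluation, and with $a,b,\beta$ taken at $\eta$, let
\begin{equation}\label{eq:cost}
\mathcal C_w(\eta,\ell)=a+\ell\Big(\sqrt{a\log2a}+\min\big\{a,\sqrt{wa\beta}\big\}+wb\Big).
\end{equation}
The following is our main result. Part 1 is the benchmark from known tools.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:base} holds. In each case below, Algorithm \ref{alg:main} is valid.
\begin{enumerate}
\item With the epochs of Lemma \ref{lem:plain}, $\E N_G\lesssim\sum_k\ell_ka_k$ and $\E N_H\lesssim\sum_k\ell_kb_k$.
\item If Assumption \ref{as:val} holds, and in particular if $h=f$, anchor epochs give
\[
\E N_G\lesssim\sum_k\big(a_k+\ell_k\sqrt{a_k\log2a_k}\big),\qquad \E N_H\lesssim K\sigma_H^2\big(a(\epsilon)\log(1/\alpha)\big)^{19}.
\]
\item If Assumptions \ref{as:val} and \ref{as:smooth} hold, subspace epochs with any integer $m\ge1$ give
\[
\E N_G\lesssim\sum_k\Big(a_k+\frac{\ell_ka_k}m+\ell_k\sqrt{a_k\log2a_k}\Big),\qquad \E N_H\lesssim m\sum_k\ell_k\beta_k.
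\]
\item Under the assumptions of part 3, or if $f$ cannot be evaluated, let \textsc{Estimate} use Lemma \ref{lem:plain} when $a(\eta)\le w\beta(\eta)$, and subspace epochs with $m=\lceil\sqrt{a(\eta)/(w\beta(\eta))}\rceil$ otherwise. Then
\[
\E[N_G+wN_H]\lesssim\sum_k\mathcal C_w(\Delta_k,\ell_k).
\]
\end{enumerate}
Each bound remains true when every pair $(\Delta_k,\ell_k)$ is replaced by $(\epsilon,\log(1/\alpha))$.
\end{theorem}

\section{Optimality of the Budgets}

Fix one of three settings: $h=f$; different objectives with evaluations of $f$; or different objectives without them. Let $\mathcal I$ be the class of instances in that setting, in all dimensions, that satisfy Assumptions \ref{as:base} and \ref{as:smooth}, and also Assumption \ref{as:val} in the first two settings. We take $\calX_k$ to be the unit ball and $(\mu,\nu,M,L,D,r_0)=(\frac12,2,0,3,2,\frac12)$. The noise levels $\sigma_G,\sigma_H\ge1$ are arbitrary. A lower bound for $\mathcal I$ also holds for the larger class in which Assumption \ref{as:smooth} is dropped.

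\begin{theorem}\label{thm:lower}
There are absolute constants $c,c_0>0$ with the following property. Let a procedure be valid on $\mathcal I$, let $w>0$, and let $v\in\mathbb R^K$ satisfy $\max_k\Delta_k\le c_0$. Then, on some instance in $\mathcal I$ with values $v$,
\[
\E[N_G+wN_H]\ge c\sum_k\mathcal C_w(\Delta_k,\log(1/\alpha)).
\]
\end{theorem}

Thus Theorem \ref{thm:main}.4 is optimal in the worst case for every $\epsilon\le c_0$, $\alpha$ and $w$. Once $\alpha\le\epsilon$, it is also optimal for each such vector $v$. For a shared objective we can state the result without prices.

\begin{corollary}\label{cor}
Let $h=f$, $\epsilon\le c_0$, $a=\sigma_G^2/\epsilon$, $b=\sigma_H^2/\epsilon^2$ and $\ell=\log(1/\alpha)$. If a valid procedure satisfies $\E N_G\le n_G<\infty$ and $\E N_H\le n_H<\infty$ throughout $\mathcal I$, then
\[
n_H\ge cK\ell b,\qquad n_G\ge cK\big(a+\ell\sqrt{a\log2a}\big),\qquad n_Gn_H\ge cK^2\ell^2ab.
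\]
Conversely, if these inequalities hold with a large enough constant in place of $c$, such a procedure exists.
\end{corollary}

\textbf{Remark:} Under Assumption \ref{as:base} alone, the corollary shows that Theorem \ref{thm:main}.2 has the optimal gradient count for $h=f$. It also shows that extra evaluations are needed for any saving: a procedure with $O(K\ell b)$ evaluations must use $\Omega(K\ell a)$ gradients. These statements concern budgets that hold in every dimension, as the non-asymptotic gradient budgets of \cite{WKZ} do.

\section{Conclusion}
When the lower-level objective can be evaluated, the coefficient of $\log(1/\alpha)$ in the gradient count of FCFT selection falls from $a$ to $\sqrt{a\log 2a}$, and no further. For a shared objective we have found both ends of the trade-off between the two budgets under the assumptions of \cite{WKZ}, and the whole trade-off for smooth problems with interior solutions. Its intermediate shape without Assumption \ref{as:smooth} remains open. The results concern orders of magnitude: we have not optimized the constants or run numerical experiments.

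\appendix

\section{Proof of Lemma \ref{lem:stein}}
\textit{Proof.} Let $\sigma^2$ be the variance of one evaluation. The case $\sigma=0$ is trivial. Otherwise $Y=n_0S^2/\sigma^2$ is $\chi^2_{n_0}$, and it is independent of the first-stage mean and of the later samples. Given $Y$, the error is therefore centered normal with variance at most $\eta^2/Y$. The mean squared error is at most $\eta^2\E Y^{-1}=\eta^2/(n_0-2)\le\eta^2$. A standard normal $Z$ satisfies $\Prob(|Z|>s)\le e^{-s^2/2}$, so the error exceeds $\eta$ with probability at most $\E e^{-Y/2}=2^{-n_0/2}\le e^{-\ell}$. The expected sample size is at most $n_0+2+n_0\sigma^2/\eta^2$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:prune}}\label{app:prune}
\textit{Proof.} Call an estimate accurate if it meets its tolerance.

\emph{Validity.} Consider round $i$ of the inner loop in stage $t$. By \eqref{eq:est} and Markov's inequality, except with probability $3\alpha_te^{-i-1}$, a fixed best system of $S$ is estimated accurately and fewer than half of the estimates are inaccurate. Then either that system is kept, or an accurately estimated system with no larger estimate is kept. So $\min_Sv_k$ increases by at most $\epsilon_t/(4i(i+1))$. Summing over $i$, the leader satisfies $v_{\bar k}\le\min_{\calR_t}v_k+\epsilon_t/4$, except with probability $\alpha_t$.

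Say that stage $t$ succeeds if this inequality holds and line \ref{line:est} is accurate for $\bar k$ and, if it is present, for $k^*$. Given the past, a stage fails with probability at most $3\alpha_t$, and $\sum_t3\alpha_t\le\alpha$. A successful stage keeps $k^*$, because $\widehat v_{k^*}\le v_{\bar k}+\epsilon_t/8\le\widehat v_{\bar k}+\epsilon_t/4$. The leader is always kept. If all stages succeed, the output is therefore $k^*$ or a system within $\epsilon_T/4$ of it.

\emph{Cost.} Let $\Phi_t=\Phi(\epsilon_t,\log(1/\alpha_t))$. Regularity gives
\begin{equation}\label{eq:growth}
\Phi_{t+1}\le16\Phi_t,\qquad \Phi_{t-j}\le(1+j)2^{-j/2}\Phi_t.
\end{equation}
Round $i$ treats at most $(2/3)^{i-1}|\calR_t|$ systems, each at expected cost $\lesssim i^9\Phi_t$. Hence stage $t$ has conditional expected cost $\lesssim|\calR_t|\Phi_t$.

Let $\mathcal E_t$ be the event that stage $t$ is run and all earlier stages succeeded. If the first failure occurs at stage $t$, the later stages have expected cost $\lesssim|\calR_t|16^{T-t}\Phi_t$. This failure has conditional probability at most $3\alpha_t\le16^{-(T-t)}$. Since $|\calR_t|\ge2$ on $\mathcal E_t$, the total expected cost is
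\[
\lesssim\sum_t\Phi_t\,\E\big[|\calR_t|\mathbf 1_{\mathcal E_t}\big]\le2\sum_{k\ne k^*}\sum_t\Phi_t\,\Prob(k\in\calR_t,\ \mathcal E_t).
\]
Fix $k\ne k^*$, and let $t_k$ be the first stage with $\epsilon_t\le\Delta_k$. If $t_k\le t<T$, then $v_k-v_{k^*}\ge\epsilon_t$. On $\mathcal E_{t+1}$ the pruning threshold is at most $v_{k^*}+5\epsilon_t/8$, so $k$ survives only if its estimate is inaccurate. This has conditional probability at most $\alpha_t\le1/160$. Thus $\Prob(k\in\calR_t,\mathcal E_t)\le160^{-(t-t_k)}$ for $t\ge t_k$, and by \eqref{eq:growth} the inner sum is $\lesssim\Phi_{t_k}$.

Now $\epsilon_{t_k}>\Delta_k/2$ and $\log(1/\alpha_{t_k})\le4\ell_k$, so $\Phi_{t_k}\lesssim\Phi(\Delta_k,\ell_k)$. Finally, regularity gives
\[
\Phi(\Delta_k,\ell_k)\lesssim(\epsilon/\Delta_k)^{1/2}\big(1+\log(\Delta_k/\epsilon)\big)\Phi(\epsilon,\log(1/\alpha))\lesssim\Phi(\epsilon,\log(1/\alpha)).
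\]
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:plain}}
We shall use the following consequence of Markov's inequality several times. If an adapted sequence $Y_i$ satisfies $\E[\exp(\|Y_i\|^2/\sigma^2)\mid\text{past}]\le e$ and $n\ge\ell$, then
\begin{equation}\label{eq:squares}
\Prob\Big(\sum_{i\le n}\|Y_i\|^2>2n\sigma^2\Big)\le e^{-\ell}.
\end{equation}

\textit{Proof.} Put $x_1=x_0$, $\gamma=R/(\sigma_G\sqrt n)$ and $\bar M=M+\nu D/2$. Let $x_{i+1}$ be the projection of $x_i-\gamma G_i$ onto $\{x\in\calX:\|x-x_0\|\le R\}$, where $G_i=\nabla f(x_i)+\xi_i$. Output the average $x^+$ of $x_2,\dots,x_{n+1}$. Assumption \ref{as:base}.1 and the projection inequality give
\begin{align*}
f(x_{i+1})-f^*&\le\ip{G_i}{x_{i+1}-x^*}+(\bar M+\|\xi_i\|)\|x_{i+1}-x_i\|+\ip{\xi_i}{x^*-x_i},\\
2\gamma\ip{G_i}{x_{i+1}-x^*}&\le\|x_i-x^*\|^2-\|x_{i+1}-x^*\|^2-\|x_{i+1}-x_i\|^2.
\end{align*}
Completing the square and summing,
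\[
f(x^+)-f^*\le\frac{R^2}{2\gamma n}+\frac\gamma n\sum_i(\bar M^2+\|\xi_i\|^2)+\frac1n\sum_i\ip{\xi_i}{x^*-x_i}.
\]
Martingale differences with $\E[\exp(Y_i^2/\sigma^2)\mid\text{past}]\le e$ satisfy $\Prob(\sum_{i\le n}Y_i>\sigma\sqrt{3n\ell})\le e^{-\ell}$ \cite[Lemma 4.1]{Lan}. Apply this to the last sum with $\sigma=2R\sigma_G$, and apply \eqref{eq:squares} to $\xi_i$. With probability at least $1-2e^{-\ell}$, we get $f(x^+)-f^*\lesssim R\sigma_G\sqrt{\ell/n}\lesssim R^2\sqrt{\ell A/n}$. Take $n=\lceil C\ell A\rceil$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:anchor}}
\textit{Proof.} Let $u^*=(x^*-x_0)/R\in\calU$ and $p_i=\nabla f(y_i)$. We use two Chernoff bounds. If $Y_i\in[0,\tau]$ is adapted with conditional means $\bar Y_i$, each of
\begin{equation}\label{eq:chernoff}
\sum_iY_i\le2\sum_i\bar Y_i+\tau\ell,\qquad \sum_i\bar Y_i\le2\sum_iY_i+2\tau\ell
\end{equation}
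holds with probability at least $1-e^{-\ell}$. Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_i(Y_i-2\bar Y_i)/\tau$ and $\exp\sum_i(\bar Y_i/2-Y_i)/\tau$ have mean at most $1$.

\emph{Step 1: the algorithm is well defined.} By the Sherman--Morrison formula, appending $z$ in line \ref{line:add} lowers $G_i^\top BG_i$ by
\[
\frac{\ip{G_i}{Bz}^2}{1+z^\top Bz}>\frac{\|G_i\|^2}{2n}.
\]
Since $0\le G_i^\top BG_i\le\|G_i\|^2$, that line appends at most $2n$ anchors. So there are never more than $q$ anchors.

For any real $\omega_j\in[0,J+1]$, the vector $(1-\theta)u_i+(\delta/R)\sum_j\omega_jz_j$ is a convex combination of $u_i$, the anchors and $0$. Hence all queries lie in $\calX$. For $y_i$ the weight on $0$ is positive, so $y_i$ and $x^+$ are interior points, and $\|p_i\|\le L$. There are at most $n(q+1)$ calls to \textsc{Evaluate}. Each has expected size $\lesssim\sigma_H^2J^2/\delta^2\lesssim\sigma_H^2n^{15}/R^2$. As $R^{-2}\lesssim n$, the bound on evaluations follows.

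\emph{Step 2: the measured slopes are accurate.} We have $(I-B_i)p_i=B_i\sum_j\ip{p_i}{z_j}z_j$, and this vector has norm at most $L$. Therefore $e_i:=\|g_i-(I-B_i)p_i\|$ satisfies
\[
e_i\le\min\Big\{2L,\ \sum_j|s_j-\ip{p_i}{z_j}|\Big\}.
\]
Condition on the history before line \ref{line:draw} and on all $\omega_{j'}$ with $j'\ne j$. Let $\phi(\omega)$ be $f(y_i)/\delta$, viewed as a function of $\omega=\omega_j$. It is convex and $L$-Lipschitz on $[0,J+1]$, and
\[
\phi(\omega_j)-\phi(\omega_j-1)\le\ip{p_i}{z_j}\le\phi(\omega_j+1)-\phi(\omega_j).
\]
The lengths of these intervals telescope over $\omega_j=1,\dots,J$, so their average is at most $2L/J$. By Lemma \ref{lem:stein}, the expected distance from $s_j$ to the right endpoint is at most $2/J$. So $e_i$ has conditional mean at most $2(L+1)q/J\le2(L+1)/\sqrt n$, given the history before line \ref{line:draw}. By \eqref{eq:chernoff}, with probability at least $1-e^{-\ell}$,
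\begin{equation}\label{eq:slopes}
\sum_ie_i\le4(L+1)\sqrt n+2L\ell.
\end{equation}

\emph{Step 3: the neglected part is small.} Let $X_i=|\ip{G_i}{B_iu^*}|$, and let $B_i'$ be the matrix after line \ref{line:add}. Put $\pi_i=\ip{u^*}{(B_i-B_i')u^*}$. The matrix $B$ only decreases during the run, so $\pi_i\ge0$ and $\sum_i\pi_i\le1$. The stopping rule of line \ref{line:add}, applied to $u^*\in\calU$, gives
\[
X_i\le|\ip{G_i}{(B_i-B_i')u^*}|+|\ip{G_i}{B_i'u^*}|\le\|G_i\|\big(\sqrt{\pi_i}+n^{-1/2}\big).
\]
By the Cauchy--Schwarz inequality, on every sample path,
\begin{equation}\label{eq:path}
\sum_iX_i\le2\Big(\sum_i\|G_i\|^2\Big)^{1/2}.
\end{equation}

Let $\E_i$ denote expectation given everything before $G_i$ is drawn, and put $\sigma^2=2L^2+2\sigma_G^2$. Jensen's inequality gives $\E_i\exp(\|G_i\|^2/\sigma^2)\le e$. Take $C_1\ge e$ and $\tau=\sigma\sqrt{\log(n/\ell)}\ge\sigma$. Since $X_i\le\|G_i\|$,
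\[
|\ip{p_i}{B_iu^*}|\le\E_iX_i\le\E_i\min\{X_i,\tau\}+\int_\tau^\infty e^{1-s^2/\sigma^2}\,ds\le\E_i\min\{X_i,\tau\}+\frac{2\sigma\ell}n.
\]
Apply the second bound of \eqref{eq:chernoff} to $\min\{X_i,\tau\}$, and then \eqref{eq:path} and \eqref{eq:squares}. With probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:neglected}
\sum_i|\ip{p_i}{B_iu^*}|\le4\sigma\sqrt{2n}+4\sigma\ell\sqrt{\log(n/\ell)}.
\end{equation}

\emph{Step 4: conclusion.} Expanding $\|u_{i+1}-u^*\|^2$ and summing gives the usual bound $\sum_i\ip{g_i}{u_i-u^*}\le L\sqrt n$. Since $B_i\preceq(I+nu_iu_i^\top)^{-1}$, we have $\|B_iu_i\|^2\le u_i^\top B_iu_i\le1/n$. Also $\|y_i-x_0-Ru_i\|\le2R/\sqrt n$. By convexity,
\[
\frac{f(y_i)-f^*}R\le\ip{p_i}{u_i-u^*}+\frac{2L}{\sqrt n}\le\ip{g_i}{u_i-u^*}+2e_i+|\ip{p_i}{B_iu^*}|+\frac{3L}{\sqrt n}.
\]
Average over $i$, and use \eqref{eq:slopes}, \eqref{eq:neglected} and $1\le\sigma_G=R\sqrt A/(2D)$. With probability at least $1-3e^{-\ell}$,
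\[
f(x^+)-f^*\le CR^2\sqrt A\Big(\frac1{\sqrt n}+\frac\ell n\sqrt{\log\frac n\ell}\Big)\le CR^2\Big(\frac1{\sqrt{C_1}}+\frac{\sqrt{1+\log C_1}}{C_1}\Big).
\]
The last step uses $n\ge C_1A$, $n/\ell\ge C_1\sqrt{A\log A}$, and the fact that $\sqrt{\log s}/s$ decreases for $s\ge e$. The constant $C$ does not depend on $C_1$, so a large $C_1$ gives \eqref{eq:epoch}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:pca}}
\textit{Proof.} Rescale so that $\sigma_G=1$. Write $\xi_i=G_i-\nabla f(x)$, with average $\bar\xi$, and let $\xi$ be an independent copy. Put
\[
\rho=(A')^{-1/2},\qquad \Lambda=\log A'\ge1,\qquad \lambda=\tfrac1{72}\min\{m\rho,\ \Lambda^{-1/2}\}.
\]
The hypothesis on $n$ reads $n\ge3\ell/(\lambda\rho)$.

Let $\psi(y)=|y|\mathbf 1\{|y|>1/2\}$. Then $e^{y-y^2}\le1+y+\psi(y)$ for all real $y$. For $y\ge-1/2$ this follows from $y-y^2\le\log(1+y)$, and for $y<-1/2$ the right side is $1$. Hence, for each $z\in\mathbb R^d$,
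\[
\Gamma(z)=\sum_i\big(\ip z{\xi_i}-\ip z{\xi_i}^2\big)-n\E\psi(\ip z\xi)
\]
satisfies $\E e^{\Gamma(z)}\le1$. Let $\pi_u=\mathcal N(\lambda u,\lambda^2I/m)$. With probability at least $1-e^{-\ell}$ we have $\int e^\Gamma d\pi_0\le e^\ell$. On this event, the variational formula for relative entropy gives
\[
\int\Gamma\,d\pi_u\le\ell+\mathrm{KL}(\pi_u\|\pi_0)=\ell+m\|u\|^2/2\le3\ell/2\qquad\text{for all }\|u\|\le1.
\]
In other words, with $Z\sim\mathcal N(0,I)$ independent of $\xi$ and $Y_u=\lambda\ip{u+Z/\sqrt m}{\xi}$,
\begin{equation}\label{eq:pac}
\ip u{\bar\xi}\le\frac\lambda n\sum_i\Big(\ip u{\xi_i}^2+\frac{\|\xi_i\|^2}m\Big)+\frac{\E\psi(Y_u)}\lambda+\frac\rho2 .
\end{equation}

We next bound $\E\psi(Y_u)$. We have $\E Y_u^2\le2\lambda^2$, since $\E\|\xi\|^2\le1$. Also $|Y_u|\le\lambda\|\xi\|(1+|Z'|/\sqrt m)$ for a standard normal $Z'$. The definition of $\lambda$ gives $\lambda/\sqrt m\le\sqrt\rho/72\le1/(36\Lambda)$. So $s=4\sqrt\Lambda$ satisfies $\lambda s+\lambda s^2/\sqrt m\le1/2$, and
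\[
\Prob(|Y_u|>1/2)\le\Prob(\|\xi\|>s)+\Prob(|Z'|>s)\le e^{1-s^2}+e^{-s^2/2}\le2\rho^{16}.
\]
By the Cauchy--Schwarz inequality and $\rho\le1/2$, we get $\E\psi(Y_u)\le2\lambda\rho^8\le\lambda\rho/4$.

By \eqref{eq:squares} we may also assume $\sum_i\|\xi_i\|^2\le2n$, at the price of a further $e^{-\ell}$. Then $\widehat\Sigma=n^{-1}\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top$ has trace at most $2$, so its eigenvalues on $V^\perp$ are at most $2/m$. If the conclusion failed, some $u\in V^\perp$ with $\|u\|\le1$ would have $\ip u{\bar\xi}=\rho$. For this $u$ we have $n^{-1}\sum_i\ip u{\xi_i}^2\le2/m+\rho^2$, and \eqref{eq:pac} gives
\[
\rho\le\lambda(4/m+\rho^2)+\tfrac34\rho\le\big(\tfrac5{72}+\tfrac34\big)\rho,
\]
a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}
We use the following result \cite[Theorem 1]{LM}. There is an absolute constant $C$ such that, from $N\ge C\ell$ independent copies of a random vector with covariance $\Sigma$, one can estimate its mean with error at most $C\sqrt{(\operatorname{tr}\Sigma+\ell\|\Sigma\|)/N}$, with probability at least $1-e^{-\ell}$. The estimator does not need to know $\Sigma$.

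\textit{Proof.} The set $\calX^\circ$ is closed and convex and contains $x^*$, and $\nabla f(x^*)=0$. Replace $m$ by $\min\{m,\lfloor\ell\rfloor\}$. This increases $\ell A/m$ by at most $2A$. Let $\rho=c_1R$ and $\delta=\rho/\nu$, where the constant $c_1$ is small enough that $\rho\le1/2$ and $\delta\le r_0$.

We first estimate $\nabla f(x)$ at a point $x\in\calX^\circ$. Lemma \ref{lem:pca} with $A'=\sigma_G^2/\rho^2\lesssim A$ gives a subspace $V$, of dimension $m'\le m$, and an estimate of the component in $V^\perp$ with error at most $\rho$. Condition on $V$. Let $U$ be uniform on the unit sphere of $V$, and set
\[
W=\frac{m'}\delta\big(\widehat f(x+\delta U)-\widehat f(x)\big)U,
\]
where both values come from $\textsc{Evaluate}(\cdot,\delta,1)$. They are unbiased. By the divergence theorem, $\E W$ is therefore the projection onto $V$ of the average of $\nabla f$ over the ball of radius $\delta$ around $x$ in $x+V$. This is within $\nu\delta=\rho$ of the component of $\nabla f(x)$ in $V$.

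Given $U$, the difference in parentheses has second moment at most $(L^2+2)\delta^2$. Hence the covariance of $W$ has norm at most $(L^2+2)m'$ and trace at most $(L^2+2)m'^2$. Since $m'\le\ell$, the cited estimator finds $\E W$ within $\rho$ from $\lceil Cm\ell/\rho^2\rceil$ independent copies. These take $\lesssim m\ell\sigma_H^2/R^4$ evaluations in expectation. Adding the two components gives $\widehat g$ with $\|\widehat g-\nabla f(x)\|\le3\rho$, with probability at least $1-3e^{-\ell}$.

Starting from $x_0$, repeatedly replace $x$ by the projection $x'$ of $x-\gamma\widehat g$ onto $\calX^\circ$, where $\gamma=\mu/\nu^2$. Strong convexity and the Lipschitz gradient give
\[
\|x'-x^*\|\le\chi\|x-x^*\|+3\gamma\rho,\qquad \chi=\sqrt{1-\mu^2/\nu^2}<1.
\]
Choose a constant number $n_1$ of steps, and decrease $c_1$ if necessary, so that $\chi^{n_1}+3\gamma c_1/(1-\chi)\le\frac12\sqrt{\mu/\nu}$. Run each step at level $\ell+\log n_1$. With probability at least $1-3e^{-\ell}$, the last iterate satisfies $f(x^+)-f^*\le\frac\nu2\|x^+-x^*\|^2\le\mu R^2/8$. The two counts follow from those of a single step. \hfill$\blacksquare$

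\section{Proof of Theorem \ref{thm:main}}
\textit{Proof.} The first epoch has radius $D$, and each successful epoch provides the hypothesis of the next. If all succeed, the final point $x$ satisfies $|h(k,x)-v_k|\le\eta/2$, by the choice of $j_0$. The failure probability of \textsc{Estimate} is thus at most $\sum_{i\ge1}3e^{-i(\ell+3)}+e^{-\ell-1}\le e^{-\ell}$. This is \eqref{eq:est}, and Lemma \ref{lem:prune} gives validity.

The last radius satisfies $R_{j_0}\ge c\,r(\eta)$. Going back $i$ epochs multiplies the level by $i+1$, and divides each of $A$, $\sqrt{A\log A}$ and $R^{-4}$ by at least $2^i$. So the cost bounds of the epochs sum to a constant times the last one. The final evaluation costs $\lesssim\ell b$, and $b\le\beta$. With $\Psi(\eta,\ell)=a+\ell\sqrt{a\log2a}$, the expected counts of \textsc{Estimate} have at most the following orders:
\[
\begin{array}{lll}
\text{epoch}&\text{gradients}&\text{evaluations}\\\hline
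\text{Lemma \ref{lem:plain}}&\ell a&\ell b\\
\text{Theorem \ref{thm:anchor}}&\Psi&\sigma_H^2\Psi^{19}\\
\text{Theorem \ref{thm:sub}}&\Psi+\ell a/m&m\ell\beta
\end{array}
\]
The rule in part 4 then gives weighted cost $\lesssim\mathcal C_w(\eta,\ell)$. All these functions are regular, except $\sigma_H^2\Psi^{19}$. Lemma \ref{lem:prune} therefore gives every claim except the evaluation count in part 2.

For that count, let $\Psi_t=\Psi(\epsilon_t,\log(1/\alpha_t))$. As in Appendix \ref{app:prune}, stage $t$ uses $\lesssim K\sigma_H^2\sum_i(2/3)^i(i^9\Psi_t)^{19}\lesssim K\sigma_H^2\Psi_t^{19}$ evaluations in expectation. By \eqref{eq:growth}, the sum over $t$ is $\lesssim K\sigma_H^2\Psi_T^{19}$. Finally, $\Psi_T\lesssim a(\epsilon)\log(1/\alpha)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}
\textit{Proof.} Write $\ell=\log(1/\alpha)$, and let $W_k$ be the weighted cost of the calls to system $k$. We may assume that expected costs are finite on all instances with values $v$. Let $P$ and $Q$ be the laws of the transcript on two instances. The chain rule and data processing, as in \cite[Lemma 1]{KCG}, give for every event $E$ determined by the transcript
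\begin{equation}\label{eq:kl}
\E_P\sum_{\text{calls}}\mathrm{KL}(\text{reply under }P\,\|\,\text{reply under }Q)\ \ge\ P(E)\log\frac1{Q(E)}-\log2.
\end{equation}

In each step below, $P$ is a base instance with values $v$. An \emph{alternative for $k$} changes only system $k$ and lowers $v_k$ by $3\Delta_k$, which makes $k$ the only $\epsilon$-optimal system. All but at most one $k$ satisfy $P(\bar k\ne k)\ge1/2$, and we consider only those $k$. With $E=\{\bar k\ne k\}$, the right side of \eqref{eq:kl} is then at least $\frac12\log\frac1{4\alpha}\ge\ell/6$.

We bound $\E W_k$ below by each of the four terms of \eqref{eq:cost} in turn. Each term is nonincreasing in $\Delta_k$, and $\min_k\Delta_k$ is attained at least twice. Omitting one index therefore loses at most half of a sum over $k$. The worst of the resulting instances proves the theorem.

\emph{The instances.} We describe system $k$ and omit its index from $\Delta,a,b,\beta$. Let $\lambda=\sqrt{6\Delta}$ if $h=f$, and $\lambda=3\Delta$ otherwise. Then $6/a\le\lambda^2/\sigma_G^2\le9/a$. Let $R=C_0\lambda$. Fix a smooth radial function $\varphi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/2$. Its first two derivatives are bounded independently of the dimension.

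We choose $C_0>4$ large and then $c_0$ small. Then $R\le1/2$ and $a$ is large. Every perturbation of $f$ below has Hessian of norm at most $1/2$, and every perturbation of $h$ alone is $1$-Lipschitz. So all the instances belong to $\mathcal I$. Evaluations have variance $\sigma_H^2$. Except in Step 3, the gradient noise in dimension $d$ is $\mathcal N(0,\sigma_G^2I/(4d))$, which is admissible because $(1-\frac1{2d})^{-d/2}\le\sqrt2$.

In Steps 1--3 the base system has $f(x)=v_k+\frac12\|x\|^2$. If the objectives differ, it has $h(x)=v_k-\|x\|$. We write $\mathbf e_i$ for the coordinate vectors.

\emph{Step 1: the term $\ell wb$.} Take $d=1$. Subtract $3\Delta$ from $h$, and also from $f$ if $h=f$. A gradient call has divergence $0$, and an evaluation has divergence at most $9/(2b)$. By \eqref{eq:kl}, $\E W_k\ge c\ell wb$.

\emph{Step 2: the term $\ell\min\{a,\sqrt{wa\beta}\}$.} Take $d=\max\{1,\lceil\sqrt{a/(w\beta)}\rceil\}$. For $i\le d$, let the $i$th alternative replace $f$ by $f(x)-\lambda x_i\varphi(x/R)$. Its minimizer is $\lambda\mathbf e_i$, where the upper-level value is $v_k-3\Delta$ in either case.

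The perturbation has gradient of norm at most $C\lambda$, so a gradient call has divergence at most $Cd/a$. Averaged over $i$, an evaluation of $f$ has divergence at most $\lambda^2R^2/(2d\sigma_H^2)\le C/(d\beta)$. If the objectives differ, an evaluation of $h$ has divergence $0$. By the choice of $d$, the averaged divergence of each call is at most its price times $C/\min\{a,\sqrt{wa\beta}\}$. Averaging \eqref{eq:kl} over $i$ gives the claim.

\emph{Step 3: the term $\ell\sqrt{a\log2a}$.} Let the base gradients be noiseless, and put $\pi=6/\sqrt{a\log a}\le1/2$. The $i$th alternative replaces $f$ by $f(x)-\lambda x_i$. Its gradient oracle returns $x-(\lambda/\pi)\mathbf e_i$ with probability $\pi$, and $x$ otherwise. This oracle is unbiased, and for large $a$,
\[
\E\exp(\|G-\E G\|^2/\sigma_G^2)\le e^{9/a}+\pi a^{1/4}\le e.
\]
A gradient call has divergence $-\log(1-\pi)\le2\pi$. Averaged over $i$, an evaluation has divergence at most $\lambda^2/(2d\sigma_H^2)$, which is below $2\pi w$ for large $d$. Averaging \eqref{eq:kl} gives $\E W_k\ge\ell/(12\pi)$.

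\emph{Step 4: the term $a$.} Draw $\vartheta$ uniformly from $\{\pm R/\sqrt d\}^d$, independently for each system. The base system has $f(x)=v_k+\frac12\|x-\vartheta\|^2$, with $h\equiv v_k$ if the objectives differ. In this step $P$ includes the average over these draws. The alternative subtracts $3\Delta\varphi((x-\vartheta)/R)$ from $h$, and also from $f$ if $h=f$.

Call a query to system $k$ a \emph{hit} if it lies within $R/2$ of $\vartheta$. The base and the alternative give identically distributed replies until the first hit. Hence $P(\text{no hit},\ \bar k\ne k)\le\alpha$, and a hit occurs with probability at least $2/5$.

Let $n=\sigma_G^2/(40R^2)\ge ca$, and stop the run just before the cost spent on system $k$ would exceed $n$. Let $E$ be the event that this stopped run contains a hit. Let $Q$ be the joint law of the draws and the stopped transcript when system $k$ instead has $f(x)=v_k+\frac12\|x\|^2+\frac12R^2$, with $h=f$ or $h\equiv v_k$ as before. Under $Q$ the queries are independent of $\vartheta$. A hit at $x$ requires $x\ne0$ and $\ip{x/\|x\|}{\vartheta}\ge\sqrt3R/2$, so Hoeffding's inequality gives
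\[
Q(E)\le(n+n/w)e^{-3d/8}.
\]
Between $P$ and $Q$, a gradient call to system $k$ has divergence $2dR^2/\sigma_G^2$, and an evaluation has divergence at most $1$. The draws have the same distribution under both laws, so \eqref{eq:kl} applies to the joint laws. For large $d$ it gives
\[
P(E)\le\frac{d/20+n/w+\log2}{3d/8-\log(n+n/w)}\le\frac15.
\]
Thus $P(W_k>n)\ge1/5$ and $\E W_k\ge ca$. After summing over $k$, we fix the draws at values for which the expected total cost is at least its average. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}
\textit{Proof.} Theorem \ref{thm:lower} with $v=0$ gives $n_G+wn_H\ge cK\,\mathcal C_w(\epsilon,\ell)$ for every $w>0$. Letting $w\to\infty$ and $w\to0$ gives the first two inequalities. Since $\beta=b$ and $\min\{a,\sqrt{wab}\}+wb\ge\sqrt{wab}$, the choice $w=n_G/n_H$ gives the third.

For the converse, let $C$ be the constant in the worst-case form of Theorem \ref{thm:main}.3, and take $m=\lfloor n_H/(CK\ell b)\rfloor\ge1$. Then $\E N_H\le n_H$ and
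\[
\E N_G\le CK\big(a+\ell\sqrt{a\log2a}\big)+2C^2K^2\ell^2ab/n_H\le n_G.
\]
\hfill$\blacksquare$

\end{document}
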